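\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\mcr}{\mathcal{R}}
\newcommand{\al}{\alpha}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\p}{\partial}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\spn}{span}

\title[Sharp design conditions for the mixed-effects IOU model]{On sharp design conditions for likelihood asymptotics in the Gaussian mixed-effects model with system noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

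\begin{document}

\begin{abstract}
Likelihood theory for the Gaussian mixed-effects model with integrated Ornstein-Uhlenbeck system noise has required bounded numbers of visits, a bounded horizon, and Fisher information proportional to the number $N$ of individuals. We remove these requirements, giving finite-sample bounds for the local quadratic expansion and for the maximum-likelihood estimator under arbitrary designs. On a bounded horizon, local asymptotic normality holds once the smallest eigenvalue of the information on the covariance parameter grows faster than $\sqrt N$. Both this threshold and the order of the remainder are sharp for the model with random intercept and slope. For the random-intercept model with bounded numbers of visits, an explicit condition on the visit times is necessary for locally uniformly consistent estimation and sufficient for efficiency of maximum likelihood.
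\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setup and objective}

The mixed-effects integrated Ornstein-Uhlenbeck (IOU) model of \cite{TCS} represents the $j$th measurement on individual $i$ as
\[
Y_{ij}=X_{ij}^\top\beta+Z_{ij}^\top b_i+W_i(t_{ij})+e_{ij},\qquad 1\le j\le n_i,\quad 1\le i\le N.
\]
We work under the following conventions.
\begin{itemize}
\item The visit times $0\le t_{i1}\le\dots\le t_{in_i}=:T_i$ and the covariates $X_{ij}\in\R^{p_\beta}$, $Z_{ij}\in\R^{p_b}$ are non-random and may change with $N$. The matrix $X$ with rows $X_{ij}^\top$ has full column rank.
\item $b_i\sim N_{p_b}(0,G(\gamma))$, where $G$ is of class $\mathcal C^2$ on an open set $\Theta_\gamma\subset\R^{p_\gamma}$.
\item $W_i(t)=\int_0^t\zeta_i(s)ds$, where $\zeta_i$ is the stationary solution of $d\zeta_i=-\al\zeta_i\,dt+\tau\,d\mathsf w_i$ for a Wiener process $\mathsf w_i$.
\item $e_{ij}\sim N(0,\sigma^2)$, and all the $b_i$, $W_i$, $e_{ij}$ are independent.
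\end{itemize}
The parameter is $\theta=(\beta,v)\in\R^p$, with $v=(\gamma,\al,\tau^2,\sigma^2)\in\Theta_v:=\Theta_\gamma\times(0,\infty)^3$.

Imamura, Masuda and Tajima \cite[Theorem 2.1]{IMT} proved local asymptotic normality (LAN) at rate $\sqrt N$ and the existence of an efficient local maximizer of the likelihood. They assume that the $n_i$, the $T_i$ and the covariates are bounded, that $G$ is $\mathcal C^3$, and that the Fisher information divided by $N$ has a smooth positive-definite limit. Our objective is to find out how much the design really has to satisfy. Let $U_N$ be the Fisher information for $v$ and
\[
D_N:=\sum_{i=1}^N\min(n_i,\,1+\al_0T_i).
\]
On a bounded horizon $D_N\asymp N$, however large the $n_i$ are. We prove the following.
\begin{itemize}
\item The conclusions of \cite{IMT} hold whenever $\lambda_{\min}(U_N)/\sqrt{D_N}\to\infty$, with errors of order $\sqrt{D_N}/\lambda_{\min}(U_N)$ in every $L^r$ and in Wasserstein distance. If $G(\gamma_0)$ is nonsingular, there is no other condition on the design. This follows from a finite-sample theorem that also covers global maximizers (Section \ref{s:main}).
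\item With a random intercept and slope on a bounded horizon, the global maximum-likelihood estimator (MLE) is efficient once the number of individuals with four separated visits is of larger order than $\sqrt N$. At order $\sqrt N$, both LAN and asymptotic normality can fail (Section \ref{s:slope}).
\item With a random intercept alone and bounded $n_i,T_i$, the threshold disappears: the global MLE is efficient, in suitable coordinates, under every design that permits locally uniformly consistent estimation of $v$ (Section \ref{s:int}).
\end{itemize}

\subsection{A brief review of the literature}

Computation and applications of the model are treated in \cite{TCS,HKST}. The closest theoretical work after \cite{IMT} is that of Imamura and Masuda \cite{IM}. It allows non-Gaussian noise and gives a second-order expansion and polynomial tail bounds for the global quasi-likelihood estimator. It keeps $n_i$, $T_i$ and the covariates bounded, assumes identifiability, and requires the averaged information to converge at rate $N^{-1/2}$ to a nonsingular limit.

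For mixed models with covariance linear in the parameter, \cite{LW} allows growing clusters, and \cite{EB} gives finite-sample normal approximations of the score. Identifiability of common covariance structures is studied in \cite{Wang}. Finite-sample expansions of the MLE and the likelihood ratio are developed in \cite{Spo}, and Wasserstein bounds in \cite{AG,BF}. The bound in \cite{BF} loses a logarithmic factor and needs information proportional to the sample size. Infill asymptotics for one Mat\'ern path with measurement error are studied in \cite{TZB}.

The difficulty here is that the covariance is nonlinear in $\al$ while the eigenvalues of $U_N$ may have very different orders. The role of the rate $N^{-1/4}$ in such problems is known from models with singular information \cite{RCBR} and minimum-distance estimation with several rates \cite{AR}. The distinction between curvature that can and cannot be removed by reparametrization goes back to \cite{BW}. Our contribution is to control these curvatures for the IOU model over all designs.

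\section{Local asymptotics for arbitrary designs}\label{s:main}

The stacked response has law $N(X\beta,Q(v))$, where $Q(v)$ is block diagonal with blocks
\[
Q_i(v)=Z_iG(\gamma)Z_i^\top+H_i(\al,\tau^2)+\sigma^2I_{n_i},
\]
and $H_i$ is the covariance of $(W_i(t_{ij}))_j$. Let $\ell_N$ be the log-likelihood, $\theta_0=(\beta_0,v_0)$ the true value, and $Q_0=Q(v_0)$. Probabilities refer to $\theta_0$. Symmetric matrices are ordered as quadratic forms, and we put
\[
\|B\|^2:=\tfrac12\tr\{(Q_0^{-1}B)^2\},\qquad \dot Q[h]:=\sum_kh_k\p_{v_k}Q(v_0).
\]
Then $h^\top U_Nh=\|\dot Q[h]\|^2$, and the Fisher information is $\mci_N=\mci_N(v_0)=\diag(X^\top Q_0^{-1}X,U_N)$. Define
\[
\Delta_N:=\mci_N^{-1/2}\p_\theta\ell_N(\theta_0),\qquad
\mcr_N(w):=\ell_N(\theta_0+\mci_N^{-1/2}w)-\ell_N(\theta_0)-w^\top\Delta_N+\tfrac12|w|^2.
\]
We write $d_W(\xi)$ for the $L^1$-Wasserstein distance between the law of $\xi$ and $N_p(0,I_p)$.

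Let $|h|_0$ be the Euclidean norm of $h$ after its last three coordinates are divided by $\al_0,\tau_0^2,\sigma_0^2$. Take a compact set $K$ and an open convex set $O$ with $v_0\in K\subset O\subset\Theta_v$, and set
\[
\lambda_N:=\inf_{v\in O\setminus\{v_0\}}\frac{\|Q(v)-Q_0\|^2}{|v-v_0|_0^2},\qquad \ve_N:=\frac{\sqrt{D_N}}{\lambda_N}.
\]
The MLE $\hat\theta_N=(\hat\beta_N,\hat v_N)$ is any measurable maximizer of $\ell_N$ over $\R^{p_\beta}\times K$, and $\hat w_N:=\mci_N^{1/2}(\hat\theta_N-\theta_0)$.

\begin{thm}\label{t:main}
Let $N\ge1$, and assume the following for a constant $M\ge1$.
\begin{itemize}
\item[(A1)] For $v\in O$, the ratios $\al/\al_0$, $\tau^2/\tau_0^2$, $\sigma^2/\sigma_0^2$ lie in $[M^{-1},M]$, we have $M^{-1}Q_0\le Q(v)\le MQ_0$, and the first and second partial derivatives of $Q(v)$ in $\gamma$ lie between $\pm MQ_0$.
\item[(A2)] $\ve_N\le M$. For $\varrho=M^{-1}\sqrt{\lambda_N/D_N}$ and the norm $|\cdot|_0$, the set $K$ contains the $\varrho$-ball around $v_0$, and $O$ contains the $\varrho$-neighborhood of $K$.
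\end{itemize}
Then for all $r,R\ge1$ there are constants $c,C>0$, depending only on $(M,p,p_b,r,R)$, with the following properties.
\begin{enumerate}
\item With the supremum taken over $|w|\le R$ such that $\theta_0+\mci_N^{-1/2}w\in\R^{p_\beta}\times K$,
\[
\big\|\sup_w|\mcr_N(w)|\big\|_{L^r}+d_W(\Delta_N)\le C\ve_N.
\]
\item $d_W(\hat w_N)\le C\ve_N$, and each of
\[
\hat w_N-\Delta_N,\qquad 2\{\ell_N(\hat\theta_N)-\ell_N(\theta_0)\}-|\Delta_N|^2,\qquad \mci_N^{-1/2}\mci_N(\hat v_N)\mci_N^{-1/2}-I_p
\]
has $L^r$-norm at most $C\ve_N$.
\item $E\exp\{c|\hat w_N|+c\|Q(\hat v_N)-Q_0\|^2\}\le C$.
\end{enumerate}
\end{thm}

\begin{cor}\label{c:local}
Fix $\theta_0$, and suppose that $G(\gamma_0)$ is nonsingular or that the matrices $Z_i$ are uniformly bounded in norm. If
\[
\ve_N^0:=\sqrt{D_N}/\lambda_{\min}(U_N)\to0,
\]
then the model is LAN at $\theta_0$ with norming matrix $\mci_N^{-1/2}$. Moreover, for large $N$ the conclusions of Theorem \ref{t:main} hold with error $O(\ve_N^0)$, for a point $\hat\theta_N$ that is a local maximizer of $\ell_N$ with probability tending to one.
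\end{cor}

Two remarks precede the proofs.

\begin{rem}[The assumptions]\label{r:ass}
Given the bounds on the three ratios, the rest of (A1) is automatic when $\gamma$ stays in a compact set on which $G$ is nonsingular. The resulting $M$ depends neither on the design nor on $(\al_0,\tau_0^2,\sigma_0^2)$, so these parameters may drift to $0$ or $\infty$. For fixed $v_0$ and $O$ relatively compact in $\Theta_v$, (A1) also holds with singular $G$ if the $Z_i$ are uniformly bounded, because $Q(v)\ge\sigma^2I$. Lemma \ref{l:cov} gives $\lambda_N\le2D_N$, hence $\varrho\le\sqrt2/M$. The inclusions in (A2) therefore hold for large $M$ whenever $K$ and $O$ are fixed and $v_0$ is a fixed interior point of $K$.
\end{rem}

\begin{rem}[Comparison with \cite{IMT}]
The hypotheses of \cite[Theorem 2.1]{IMT} give bounded $Z_i$ and $D_N\asymp\lambda_{\min}(U_N)\asymp N$. After the smooth change $\tau\mapsto\tau^2$, Corollary \ref{c:local} yields that theorem, with $O(N^{-1/2})$ errors under the norming by $\mci_N$. Parts (2) and (3) also give convergence of all moments of $\hat w_N$, so the efficiency bound is attained in quadratic risk.
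\end{rem}

The first lemma shows that the curvature of the model does not grow when visits are added inside a given time interval.

\begin{lem}\label{l:cov}
Under (A1), for $v\in O$ and with $C=C(M,p,p_b)$,
\[
\pm\dot Q[h]\le C|h|_0Q_0,\qquad \|\p_v^2Q(v)[h,h']\|\le C\sqrt{D_N}\,|h|_0|h'|_0,\qquad \|\al_0\p_\al Q(v_0)\|^2\le2D_N.
\]
\end{lem}

\begin{proof}
For an even integrable function $f$, let $\mathsf H_i(f)$ be the matrix with entries
\[
\frac1{2\pi}\int_\R\frac{(e^{\mathrm i\omega t_{ij}}-1)(e^{-\mathrm i\omega t_{ik}}-1)}{\omega^2}f(\omega)\,d\omega.
\]
The map $\mathsf H_i$ is linear and order preserving, and $H_i(\al,\tau^2)=\mathsf H_i(\tau^2/(\al^2+\omega^2))$. Put $S_i=\mathsf H_i(\tau_0^2\al_0^2/(\al_0^2+\omega^2)^2)$. Pointwise comparison of the integrands gives $0\le S_i\le Q_i(v_0)$ and $\al_0\p_\al Q_i(v_0)=-2S_i$. It also gives, on $O$,
\begin{equation}\label{e:dom}
\pm\al_0^2\p_\al^2H_i\le CS_i,\qquad \pm\al_0\tau_0^2\p_\al\p_{\tau^2}H_i\le CS_i.
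\end{equation}
Since $H_i(\al_0,\tau_0^2)$ and $\sigma_0^2I$ are also dominated by $Q_i(v_0)$, the first assertion follows.

Define $\Phi:\R\oplus L^2[0,T_i]\to\R^{n_i}$ by $\Phi(x,g)=(\int_0^{t_{ij}}z)_j$, where $z'=-\al_0z+\tau_0g$ and $z(0)=\tau_0x/\sqrt{2\al_0}$. Then $\Phi\Phi^*=H_i(\al_0,\tau_0^2)\le Q_i(v_0)$, so $\Phi^*Q_i(v_0)^{-1}\Phi$ is a contraction. The stationary process $\eta(t)=\al_0\int_{-\infty}^te^{-\al_0(t-s)}\zeta_i(s)ds$ has variance $\tau_0^2/(4\al_0)$ and satisfies $\eta'=-\al_0\eta+\al_0\zeta_i$. By its spectral density, $S_i$ is the covariance of
\[
\Big(\int_0^{t_{ij}}\eta\Big)_j=\Phi\big(\sqrt{2\al_0}\,\eta(0)/\tau_0,\ \al_0\zeta_i/\tau_0\big).
\]
Consequently
\[
\tr\{Q_i(v_0)^{-1}S_i\}\le\frac{2\al_0}{\tau_0^2}E\eta(0)^2+\frac{\al_0^2}{\tau_0^2}\int_0^{T_i}E\zeta_i(t)^2dt=\frac{1+\al_0T_i}2.
\]
The $n_i$ eigenvalues of $Q_i(v_0)^{-1}S_i$ lie in $[0,1]$. Hence $\|\diag(S_1,\dots,S_N)\|^2\le D_N/2$, which is the third assertion.

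If $\pm B\le B'$, then $\|B\|\le\|B'\|$, because the product of $Q_0^{-1/2}(B'\pm B)Q_0^{-1/2}$ has nonnegative trace. This bounds the derivatives in \eqref{e:dom}. The only other nonzero second derivatives are those in $\gamma$. They lie between $\pm MQ_0$ and have rank at most $p_bN\le p_bD_N$.
\end{proof}

The second lemma concerns a general Gaussian family. Its proof combines the Hellinger method of \cite{IH} with the Sobolev inequality, as used in quasi-likelihood analysis \cite{Yos,IM}. Write $\br w=(1+|w|^2)^{1/2}$, and let $\|\cdot\|_F$ and $\|\cdot\|_{op}$ be the Frobenius and operator norms.

\begin{lem}\label{l:gauss}
Consider the family $N(Xb,I+A(u))$, indexed by $w=(b,u)\in\R^{p_\beta}\times\mathcal U\subset\R^p$, with true value $0$. Here $X^\top X=I$, the set $\mathcal U$ is open, $A$ is $\mathcal C^2$, $A(0)=0$, and $A_k=\p_kA(0)$ satisfy $\frac12\tr(A_kA_l)=\delta_{kl}$. Put $\bar A(u)=\sum_ku_kA_k$. Suppose that $0<\ve\le M$ and that, for all $u\in\mathcal U$:
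\begin{itemize}
\item[(a)] $M^{-1}I\le I+A(u)\le MI$;
\item[(b)] $\|A_k\|_{op}\le M\ve$, and $\|\p^j(A-\bar A)(u)\|_F\le M\ve\br u^2$ for $j=0,1,2$;
\item[(c)] $|u|\le M(1+\|A(u)\|_F^2)$.
\end{itemize}
Let $\mathcal K$ be a compact set that contains $\{|u|\le1/(M\ve)\}$ and whose $M^{-1}$-neighborhood lies in $\mathcal U$. Then the conclusions of Theorem \ref{t:main} hold for this family on $\R^{p_\beta}\times\mathcal K$, with error $\ve$ and constants depending only on $(M,p,r,R)$.
\end{lem}

\begin{proof}
Let $\xi\sim N(0,I)$ be the observation and $L(w)$ the log-likelihood ratio. The score $\Delta$ has components $X^\top\xi$ and $\frac12(\xi^\top A_k\xi-\tr A_k)$. We use repeatedly that all $L^r$-norms are equivalent on Gaussian polynomials of degree two, uniformly in the dimension. We may assume $r>p$.

\emph{The remainder.} Put $B_s=A(I+sA)^{-1}$ and $B=B_1$. Diagonalizing $A$ shows that $\tr B-\log\det(I+A)=-\int_0^1s\|B_s\|_F^2ds$. Therefore $\mcr=L-w^\top\Delta+|w|^2/2$ equals
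\begin{multline}\label{e:rem}
\tfrac12\{\xi^\top(B-\bar A)\xi-\tr(B-\bar A)\}-b^\top X^\top B\xi+\tfrac12b^\top X^\top BXb\\
+\tfrac12\int_0^1s\{\|\bar A\|_F^2-\|B_s\|_F^2\}ds.
\end{multline}
Say that a function has size $\eta$ if it and its first two derivatives are bounded by $C\eta\br w^q$ for an absolute exponent $q$. By (a) and (b), $A$ and $\bar A$ have size $1$ in Frobenius norm. In operator norm, $(I+sA)^{-1}$ has size $1$, while $A$ and $B_s$ have size $\ve$. Hence
\[
B_s-\bar A=A-\bar A-sA^2(I+sA)^{-1}
\]
has size $\ve$ in Frobenius norm. It follows from \eqref{e:rem} that $\|\p^j\mcr(w)\|_{L^r}\le C\ve\br w^q$ for $j\le2$.

The Sobolev inequality on balls of radius $1/M$ gives
\begin{equation}\label{e:sob}
\sup_{\R^{p_\beta}\times\mathcal K}|f|^r\le C\int_{\R^{p_\beta}\times\mathcal U}(|f|^r+|\p f|^r)\,dw.
\end{equation}
Apply it to $f=\br w^{-q-1}\p^j\mcr$ for $j=0,1$. Since $\br w^{-r}$ is integrable,
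\begin{equation}\label{e:sup}
\Big\|\sup_{\R^{p_\beta}\times\mathcal K}\br w^{-q-1}(|\mcr|+|\p\mcr|)\Big\|_{L^r}\le C\ve.
\end{equation}

\emph{The score.} By \cite[Theorem 6.1.1]{NP}, a vector $F$ with identity covariance whose components each lie in the first or second Wiener chaos satisfies $d_W(F)^2\le C_p\sum_{k,l}\var(\nabla F_k\cdot\nabla F_l)$. For $F=\Delta$, the non-constant inner products are $\xi^\top A_kA_l\xi$ and $x^\top A_k\xi$ with $|x|=1$. Their variances are at most $4\|A_k\|_{op}^2$. Together with \eqref{e:sup}, this proves (1).

\emph{The tail.} Put $\delta(w)=|b|^2+\|A(u)\|_F^2$. By (a), for some $c_0>0$,
\[
Ee^{L(w)/2}=\frac{\det(I+A)^{1/4}}{\det(I+A/2)^{1/2}}\exp\{-\tfrac18b^\top X^\top(I+A/2)^{-1}Xb\}\le e^{-c_0\delta(w)}.
\]
Take $f=\exp\{(L+c_0\delta)/(4r)\}$. Both $\p\delta$ and the moments of $\p L=\Delta-w+\p\mcr$ grow at most polynomially. The Cauchy-Schwarz inequality thus gives
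\[
E(|f|^r+|\p f|^r)\le C\br w^Ce^{-c_0\delta(w)/4},
\]
which is integrable by (c). Since $L(\hat w)\ge0$, \eqref{e:sob} yields $Ee^{c_0\delta(\hat w)/4}\le C$. By (c), this proves (3).

\emph{The estimator.} On the event $|\hat w|<1/(M\ve)$ the maximizer is interior, so $\hat w-\Delta=\p\mcr(\hat w)$. By (3), the complement has probability at most $Ce^{-c/\ve}$. H\"older's inequality, (3) and \eqref{e:sup} now give $\|\hat w-\Delta\|_{L^r}\le C\ve$, and hence the bound on $d_W(\hat w)$. The likelihood ratio is handled in the same way through
\[
2L(\hat w)-|\Delta|^2=2\mcr(\hat w)-|\hat w-\Delta|^2.
\]
Finally, the information at $w$ has blocks $X^\top(I-B)X$ and $\big(\frac12\tr\{(I-B)\p_kA(I-B)\p_lA\}\big)_{k,l}$. It differs from $I_p$ by at most $C\ve\br w^q$, and (3) completes the proof of (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Pass to the observation $Q_0^{-1/2}(Y-X\beta_0)$ and the parameter $w=\mci_N^{1/2}(\theta-\theta_0)$. Then $u=U_N^{1/2}h$ with $h=v-v_0$, and $A(u)=Q_0^{-1/2}(Q(v)-Q_0)Q_0^{-1/2}$. Letting $v\to v_0$ in the definition of $\lambda_N$ gives $|h|_0\le\lambda_N^{-1/2}|u|$. By Lemma \ref{l:cov}, $\lambda_N\le2D_N$, so $\lambda_N^{-1/2}\le\sqrt2\,\ve_N$.

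We verify Lemma \ref{l:gauss} with $\ve=\ve_N$ and a larger $M$. Condition (a) is part of (A1). Lemma \ref{l:cov} gives $\|A_k\|_{op}\le C\lambda_N^{-1/2}$ and $\|\p_u^2A\|_F\le C\ve_N$, so (b) follows by convexity of $O$. Condition (c) follows from
\[
|u|=\|\dot Q[h]\|\le\|Q(v)-Q_0\|+C\sqrt{D_N}|h|_0^2\le\|Q(v)-Q_0\|+C\ve_N\|Q(v)-Q_0\|^2.
\]
A $\varrho$-ball in $v$ contains a ball in $u$ of radius $\sqrt{\lambda_N}\varrho=1/(M\ve_N)\ge M^{-2}$. This gives the required inclusions.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:local}]
By Remark \ref{r:ass}, (A1) holds on a fixed ball around $v_0$. Put $\lambda=\min_{|h|_0=1}h^\top U_Nh$, so that $\lambda\asymp\lambda_{\min}(U_N)$ and $\lambda\le2D_N$. Let $O$ be the $|\cdot|_0$-ball around $v_0$ of radius $c\sqrt{\lambda/D_N}$, and $K$ the closed ball of half that radius. For small $c$, on $O$,
\[
\|Q(v_0+h)-Q_0\|\ge\sqrt\lambda|h|_0-C\sqrt{D_N}|h|_0^2\ge\tfrac12\sqrt\lambda|h|_0.
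\]
Thus $\lambda/4\le\lambda_N\le\lambda$, and Theorem \ref{t:main} applies. In the variable $w$, the set $\R^{p_\beta}\times K$ contains a ball of radius of order $1/\ve_N^0\to\infty$. So (1) gives LAN, and (3) shows that $\hat\theta_N$ is interior with probability tending to one.
\end{proof}

\section{Random intercept and slope}\label{s:slope}

From now on $T_i\le T$ for a fixed $T>0$. We also fix $\theta_0$, a compact set $K\subset\Theta_v$ with $v_0$ in its interior, and an open convex $O\supset K$ that is relatively compact in $\Theta_v$. Constants may depend on these choices.

In this section $Z_{ij}=(1,t_{ij})^\top$ and $\gamma=(G_{11},G_{12},G_{22})$ ranges over the positive-definite matrices. This is the random-effect structure simulated in \cite{IMT}.

\begin{thm}\label{t:slope}
Fix $0<\delta\le T/4$, and let $m_N$ be the number of individuals having four visits at mutual distances at least $\delta$.
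\begin{enumerate}
\item $\lambda_N\ge cm_N$. Hence, if $m_N/\sqrt N\to\infty$, Theorem \ref{t:main} holds for the MLE over $\R^{p_\beta}\times K$ with error $O(\sqrt N/m_N)$, whatever the remaining visits are.
\item If $t_{ij}=jT/n_i$ with arbitrary $n_i\ge4$, then $\ve_N=O(N^{-1/2})$ and, as quadratic forms,
\[
U_N\asymp\diag\Big(NI_4,\ \sum_in_i^{1/4},\ \sum_in_i\Big).
\]
\item For any prescribed integers $\sqrt N\le m_N\le N/2$, there is a design with $n_i\le4$ and $\lambda_N\asymp\lambda_{\min}(U_N)\asymp m_N$ having the following property. There are alternatives $\theta_N$, with bounded $\mci_N^{1/2}(\theta_N-\theta_0)$ and bounded Kullback-Leibler divergence from $\theta_0$, such that for large $N$
\begin{equation}\label{e:lower}
\inf_{w\in\R^p}\var\{\ell_N(\theta_N)-\ell_N(\theta_0)-w^\top\Delta_N\}\ge c\ve_N^2.
\end{equation}
If $m_N=\lceil\sqrt N\rceil$, then $\ell_N(\theta_N)-\ell_N(\theta_0)$ is not of the form $w_N^\top\Delta_N+c_N+o_p(1)$ for any non-random $w_N,c_N$, and $\hat w_N$ does not converge in law to $N_p(0,I_p)$.
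\end{enumerate}
\end{thm}

\begin{rem}[Rates and sharpness]
Part (2) gives the efficient rates $\sqrt N$ for $(\gamma,\al)$, $(\sum_in_i^{1/4})^{1/2}$ for $\tau^2$, and $(\sum_in_i)^{1/2}$ for $\sigma^2$, with no relation imposed between $N$ and the $n_i$. The exponent for $\tau^2$ agrees with the single-path rate of \cite{TZB} at smoothness $3/2$. Part (3) shows that the threshold in Corollary \ref{c:local} and the order of $\mcr_N$ cannot be improved. The linear span of the score does not depend on the parametrization, so a change of coordinates does not restore the expansion at $\theta_N$.
\end{rem}

We say that a block-diagonal symmetric matrix $B=\diag(B_1,\dots,B_N)$ is \emph{represented by} a pair of functions $(V,\Gamma)$ if
\[
B_{i;jj}=V(t_{ij}),\qquad B_{i;jj}+B_{i;kk}-2B_{i;jk}=\Gamma(t_{ik}-t_{ij})\quad(j<k).
\]
Put $F_\rho(t)=2\int_0^t(t-x)\rho(x)dx$ and $\rho_v(x)=\tau^2e^{-\al x}/(2\al)$. Since $W_i$ has stationary increments and $\var W_i(t)=F_{\rho_v}(t)$, the matrix $Q(v)$ is represented by
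\begin{equation}\label{e:pair}
V(t)=G_{11}+\sigma^2+2G_{12}t+G_{22}t^2+F_\rho(t),\qquad \Gamma(t)=2\sigma^2+G_{22}t^2+F_\rho(t),
\end{equation}
with $\rho=\rho_v$. The difference $\rho_v-\rho_{v_0}$ has the form
\begin{equation}\label{e:form}
\rho(x)=e^{-ax}\Big(k_0+k_1\int_0^xe^{-\eta y}dy\Big),\qquad k=(k_0,k_1),
\end{equation}
with $a=\al_0$, $\eta=\al-\al_0$, $k_0=\rho_v(0)-\rho_{v_0}(0)$ and $k_1=-\eta\rho_v(0)$. In particular $|k|\asymp|\al-\al_0|+|\tau^2-\tau_0^2|$ on $O$. Directional derivatives of $\rho_v$ at $v_0$ have the same form with $\eta=0$.

\begin{proof}[Proof of Theorem \ref{t:slope}]
(1) Fix $0\le t_1<\dots<t_4$. Consider \eqref{e:pair} with arbitrary real coefficients $G_{jk},\sigma^2$ and with $\rho$ as in \eqref{e:form}, where $a>0$ and $a+\eta>0$. We claim that if all $V(t_j)$ and all $\Gamma(t_l-t_j)$, $j<l$, vanish, then all six coefficients vanish.

Suppose that $\rho\ne0$. The functions \eqref{e:form} make up a two-dimensional translation-invariant space on which differentiation is bijective, and each nonzero member has at most one zero. Since $\Gamma'''=2\rho'$ and $\Gamma'(0)=0$, Rolle's theorem shows that $\Gamma$ has at most three zeros in $[0,\infty)$. So there are only three distinct lags, which forces the $t_j$ to be equally spaced, say with step $d$.

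As $V-\Gamma$ is affine, $V$ and $\Gamma$ have the same second difference $x\mapsto V(x+2d)-2V(x+d)+V(x)$. Its derivative $2\int_0^d\int_0^d\rho'(x+y+y')\,dy\,dy'$ is a nonzero function of the form \eqref{e:form}, so the second difference has at most two zeros. It vanishes at $t_1$, $t_1+d$ and $d$, whence $t_1\in\{0,d\}$. Then $V$ and $\Gamma$ both vanish at $d$ and $2d$, so $V=\Gamma$. This gives $\Gamma$ four zeros, a contradiction. Hence $\rho=0$, and the claim follows from \eqref{e:pair}.

By compactness in $(\eta,t_1,\dots,t_4)$, the $4\times4$ submatrix of $Q_i(v)-Q_i(v_0)$ at any four $\delta$-separated visits has norm at least $c|v-v_0|$ for $v\in O$. Replacing the data by a linear image does not increase $\|\cdot\|$, since the whitened matrix is replaced by a compression. Summing over the $m_N$ individuals proves (1).

(2) Every individual has four visits separated by $T/7$, so $\lambda_N\asymp N$ by (1). By Lemma \ref{l:cov} and the rank bound in its proof, the $(\gamma,\al)$-part of $\dot Q[h]$ has norm at most $C\sqrt N|h|\le C\|\dot Q[h]\|$. With $a=h_{\tau^2}/\tau_0^2$, $b=h_{\sigma^2}/\sigma_0^2$ and $H_i=H_i(\al_0,\tau_0^2)$, it follows that
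\[
\|\dot Q[h]\|^2\asymp N|h|^2+\sum_i\|aH_i+b\sigma_0^2I\|^2,
\]
each norm on the right being taken relative to $Q_i(v_0)$.

Write $n=n_i$, and let $P$ be the $(n-2)\times n$ second-difference matrix, so that $PZ_i=0$. The Toeplitz matrix $PH_iP^\top$ has symbol
\[
\tau_0^2(T/n)^3\sum_{l\in\mathbb Z}\frac{16\sin^4(\omega/2)}{(\omega+2\pi l)^2\{(\omega+2\pi l)^2+(\al_0T/n)^2\}}.
\]
This is $O(n^{-3})$, and at least $cn^{-3}$ for $\pi/(2n)\le|\omega|\le\pi$. A trigonometric polynomial with at most $n$ terms has at most half of its squared $L^2$-norm on $|\omega|\le\pi/(2n)$. Hence $PH_iP^\top\asymp n^{-3}I$.

The matrix $PP^\top$ is the square of the discrete Dirichlet Laplacian plus a projection of rank two. By interlacing, its $k$th eigenvalue is of order $(k/n)^4$. Thus the eigenvalues of $\sigma_0^2PP^\top$ relative to $PH_iP^\top$ are $r_k\asymp k^4/n$. Compression by $P$ has codimension two, so
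\[
\|aH_i+b\sigma_0^2I\|^2=\frac12\sum_{k=1}^{n-2}\frac{(a+br_k)^2}{(1+r_k)^2}+O(a^2+b^2).
\]
In the sum, the coefficients of $a^2$ and $b^2$ have orders $n^{1/4}$ and $n$, and that of $ab$ is $O(n^{1/4})$. The right side is therefore comparable to $a^2n^{1/4}+b^2n$ for large $n$. Individuals with bounded $n$ are absorbed in $N|h|^2$.

(3) A change of time unit lets us assume that $T\ge18$ and that $\al_0$ is as small as we wish. Observe $m_N$ individuals at $T/4,T/2,3T/4,T$. Divide the others, called the \emph{bulk}, as evenly as possible between the schedules $\{2,3\}$ and $\{1,x\}$. We now choose $x\in[17,18]$.

Let $\phi_k'''(t)=t^ke^{-\al_0t}$ with $\phi_k(0)=\phi_k'(0)=\phi_k''(0)=0$. Let $\mathsf Pf$ be the element of $\spn(1,t,t^2,\phi_0)$ that agrees with $f$ at $1,2,3,x$, and put
\[
J(f)=f(x-1)-f(1)-(x-2)f'(0),\qquad \chi_k=J(\phi_k-\mathsf P\phi_k).
\]
These are well defined and continuous in $(\al_0,x)$ near $\{0\}\times[17,18]$. At $\al_0=0$, with $\Pi(t)=(t-1)(t-2)(t-3)(t-x)$, we have $24(\phi_1-\mathsf P\phi_1)=\Pi$ and $60(\phi_2-\mathsf P\phi_2)=(t+6+x)\Pi$. Therefore
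\begin{align*}
24\chi_1&=(x-2)(18x-x^2-6),\\
60\chi_2-24(6+x)\chi_1&=-(x-2)\{(x-1)(x-3)(x-4)+6x\}.
\end{align*}
On $[17,18]$ the first expression changes sign and the second is negative. For small $\al_0>0$ we can thus fix $x$ with $\chi_1=0$ and $\chi_2\ne0$.

By \eqref{e:pair}, $\Gamma(t)=V(t)-V'(0)t+\text{const}$. Modulo quadratic polynomials, and in $\mathcal C^1[0,18]$,
\begin{equation}\label{e:taylor}
V=-\tau^2\{\phi_0-(\al-\al_0)\phi_1+\tfrac12(\al-\al_0)^2\phi_2+O(|\al-\al_0|^3)\}.
\end{equation}
So the matrices $\dot Q[h]$ are exactly those represented by $V\in\spn(1,t,t^2,\phi_0,\phi_1)$ and $\Gamma=V-V'(0)t+c'$ with $c'\in\R$. The coefficient of $\phi_1$ is $\tau_0^2h_\al$. Take $V=\phi_1-\mathsf P\phi_1$ and choose $c'$ so that $\Gamma(1)=0$. Then $\Gamma(x-1)=\chi_1=0$. This gives a vector $h^*$ with $h^*_\al\ne0$ for which $\dot Q[h^*]$ vanishes on the bulk. Together with (1), it shows that
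\begin{equation}\label{e:orders}
\lambda_N\asymp\lambda_{\min}(U_N)\asymp m_N,\qquad (U_N^{-1})_{\al\al}\asymp1/m_N.
\end{equation}

The quantity $\Gamma(x-1)-\Gamma(1)-J(\mathsf PV)$ is a fixed linear functional of the two types of bulk blocks. On the pairs above it equals $J(V-\mathsf PV)$. It therefore vanishes on every $\dot Q[h]$, while by \eqref{e:taylor} its value on $Q(v)-Q_0$ is $-\frac12\tau^2\chi_2(\al-\al_0)^2+O(|\al-\al_0|^3)$. Hence, for $v\in O$ with $\al$ near $\al_0$,
\begin{equation}\label{e:fold}
\inf_h\|Q(v)-Q_0-\dot Q[h]\|_{\rm bulk}\ge c\sqrt N(\al-\al_0)^2,
\end{equation}
where the norm is restricted to the bulk.

Take $\theta_N=(\beta_0,v_0+m_N^{-1/2}h^*)$ and use the notation of Lemma \ref{l:gauss}. The blocks of $A$ are $O(1/m_N)$ on the bulk and $O(m_N^{-1/2})$ elsewhere. Thus $\|A\|_F$, the Kullback-Leibler divergence and $\mci_N^{1/2}(\theta_N-\theta_0)$ are bounded. The log-likelihood ratio is $\frac12\xi^\top B\xi$ plus a constant, so the variance in \eqref{e:lower} at $w=(b,u)$ is at least $\frac12\|B-\bar A(u)\|_F^2$. The bulk blocks of $B-A$ are $O(m_N^{-2})$. By \eqref{e:fold}, the variance is at least $cN/m_N^2\asymp\ve_N^2$.

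Finally let $m_N=\lceil\sqrt N\rceil$, so that $\ve_N\asymp1$. By the Paley-Zygmund inequality, Gaussian polynomials of degree two that tend to zero in probability do so in $L^2$. So \eqref{e:lower} excludes the stated expansion. Theorem \ref{t:main}(3) still applies. It shows that $\hat v_N$ is consistent and, with \eqref{e:fold}, that
\[
\limsup_NP(N^{1/4}|\hat\al_N-\al_0|>y)\le Ce^{-cy^4},\qquad y>0.
\]
In view of \eqref{e:orders}, these tails are too light for $(\hat\al_N-\al_0)/(U_N^{-1})_{\al\al}^{1/2}$ to converge to $N(0,1)$. Hence $\hat w_N$ cannot converge to $N_p(0,I_p)$.
\end{proof}

\section{Random intercept}\label{s:int}

Now let $Z_{ij}=1$ and $G(\gamma)=\gamma>0$, and suppose as in \cite{IMT} that the $n_i$ are bounded. With $d_{ijk}=t_{ik}-t_{ij}$, define
\[
\Lambda_N:=\min_{c\in\R^4,\,|c|=1}\sum_{i=1}^N\Big\{\sum_j(c_1+c_3t_{ij}^2+c_4t_{ij}^3)^2+\sum_{j<k}(c_2+c_3d_{ijk}^2+c_4d_{ijk}^3)^2\Big\}.
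\]
This is the smallest eigenvalue of a $4\times4$ matrix that involves only the visit times.

\begin{thm}\label{t:int}
\begin{enumerate}
\item Suppose that $\Lambda_N\to\infty$, however slowly. There are diffeomorphisms $\psi_N$, determined by the visit times and bi-Lipschitz on compact sets uniformly in $N$, with the following property. In the parametrization $(\beta,\psi_N(v))$, all conclusions of Theorem \ref{t:main} hold for large $N$ with $\Lambda_N^{-1/2}$ in place of $\ve_N$. In particular, the MLE over $\R^{p_\beta}\times K$ satisfies
\[
\|\hat v_N-v_0\|_{L^r}=O(\Lambda_N^{-1/2}),\qquad 2\{\ell_N(\hat\theta_N)-\ell_N(\theta_0)\}\xrightarrow{\mathcal L}\chi^2_p,
\]
locally uniformly in $v_0$.
\item If $\Lambda_N\not\to\infty$, no estimator of $v$ is consistent uniformly on a neighborhood of $v_0$, even when $\beta$ is known.
\end{enumerate}
\end{thm}

\begin{rem}[Three visits]
A nonzero polynomial $c_1+c_3t^2+c_4t^3$ has at most two zeros in $[0,\infty)$. So $\Lambda_N\to\infty$ as soon as the number of individuals with three $\delta$-separated visits diverges. This contrasts with the threshold $\sqrt N$ in Theorem \ref{t:slope}. Theorem \ref{t:int} also covers designs with one or two visits per individual and with coalescing times.
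\end{rem}

The proof rests on a comparison lemma. It says that, after one linear constraint and two additive adjustments, every smooth perturbation of the covariance is dominated at all times by any prescribed perturbation of the form \eqref{e:form}. Its first step is a convexity argument from the theory of Chebyshev systems \cite{KS}.

\begin{lem}\label{l:comp}
Let $\rho$ be of the form \eqref{e:form} with $|a|,|\eta|\le M$ and $|k|=1$, and let $V-F_\rho$ and $\Gamma-F_\rho$ be arbitrary constants. There are a probability measure $\nu$ on $[0,T]$ and points $s_0,d_0\in[0,T]$ such that
\begin{align}
|F_\vp(x)-F_\vp(s_0)|&\le C|V(x)|,\label{e:c1}\\
|F_\vp(y-x)-F_\vp(d_0)|&\le C\{|V(x)|+|V(y)|+|\Gamma(y-x)|\}\label{e:c2}
\end{align}
whenever $0\le x\le y\le T$, $\|\vp\|_{\mathcal C^1[0,T]}\le1$ and $\nu(\vp):=\int\vp\,d\nu=0$. The constant $C$ depends only on $M$ and $T$.
\end{lem}

\begin{proof}
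By a change of sign, assume $k_1\ge0$. If $k_1$ is below a small constant, then $\rho$ is bounded away from zero, so $|F_\vp(x)-F_\vp(x')|\le C|F_\rho(x)-F_\rho(x')|$. We may then take any $\nu$, and let $s_0$ and $d_0$ minimize $|V|$ and $|\Gamma|$. So assume $k_1\ge c$.

\emph{Step 1: proof of \eqref{e:c1}.} Let $g(x)=e^{-ax}$ and $z=F_g$, so that $z'(x)\asymp x$. The slope $m_\vp=dF_\vp/dz=\int_0^x\vp\big/\int_0^xg$ satisfies
\[
m_\vp'(x)=\frac{g(x)}{(\int_0^xg)^2}\int_0^x\Big\{\frac\vp g(x)-\frac\vp g(y)\Big\}g(y)\,dy.
\]
Hence $|m_\vp'|\le C$ and $m_\rho'\asymp1$. In what follows, convexity, chords and tangents refer to the variable $z$. The function $V$ is strictly convex, and $C_1V\pm F_\vp$ are convex for a constant $C_1$.

Let $[s,t]=\{V\le0\}$; if this set is empty, let $s=t$ be the minimizer of $V$. Let $V_1$ be the chord of $V$ through $s$ and $t$, or the tangent if $s=t$, and put $V_0=V-V_1$. Then
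\begin{equation}\label{e:split}
|V|=|V_0|+|V_1|.
\end{equation}
Indeed, if $s=t$, both $V_0$ and $V_1$ are nonnegative. If $s<t$, both are nonpositive on $[s,t]$ and nonnegative outside it, because $V(s)=0$ unless $s=0$, and $V(t)=0$ unless $t=T$.

The chord slope of $F_\vp$ over $[s,t]$, read as $m_\vp(s)$ if $s=t$, is a positive linear functional of $\vp$. Let $\nu$ be its normalization, and set $s_0=s$ and $\tilde V=F_\vp-F_\vp(s)$. If $\nu(\vp)=0$, the convex functions $C_1V_0\pm\tilde V$ vanish at $s$ and $t$, with zero slope if $s=t$. They therefore have the sign of $V_0$, that is,
\begin{equation}\label{e:V0}
|\tilde V|\le C_1|V_0|.
\end{equation}
With \eqref{e:split}, this proves \eqref{e:c1}.

\emph{Step 2: reduction of \eqref{e:c2}.} Take two pairs $x\le y$ and $x'\le y'$ with lags $d=y-x>d'=y'-x'$. Put
\[
\Omega=|V_0(x)|+|V_0(y)|+|V_0(x')|+|V_0(y')|.
\]
We shall prove that
\begin{equation}\label{e:star}
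|\tilde V(d)-\tilde V(d')|\le C\{|V_0(d)-V_0(d')|+\Omega\}.
\end{equation}
This suffices, for the following reason. Since $z(d)\le C\{z(y)-z(x)\}$, we have $|V_1(d)-V_1(d')|\le C|V_1(y)-V_1(x)|$. Also $V(d)-V(d')=\Gamma(d)-\Gamma(d')$. Let $\Psi(x,y)$ denote the braces in \eqref{e:c2}. Then \eqref{e:split} and \eqref{e:star} give
\[
|F_\vp(d)-F_\vp(d')|\le C\{\Psi(x,y)+\Psi(x',y')\}.
\]
Choosing $d_0$ as the lag of a minimizer of $\Psi$ yields \eqref{e:c2}.

By \eqref{e:V0}, inequality \eqref{e:star} holds whenever
\begin{equation}\label{e:easy}
\min(|V_0(d)|,|V_0(d')|)\le C\Omega.
\end{equation}
This covers $d\ge t$, since then $0\le V_0(d)\le V_0(y)$. If $d\le t$ and $d'\le s$, the chord slopes of $C_1V_0\pm\tilde V$ over $[d',d]$ are at most their slopes over $[s,t]$, which are zero. This again gives \eqref{e:star}.

\emph{Step 3: the case $s<d'<d<t$.} Let $r_0\in(s,t)$ minimize $V_0$. We have
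\begin{equation}\label{e:shape}
\frac{V_0'(r)}{r(r-r_0)}\asymp1,\qquad |\tilde V'(r)|\le Ct^2\ \ (r\le t),\qquad |V_0(r)|\asymp|r^2-s^2|\,|r-t|.
\end{equation}
The first two estimates follow from the bounds on $m_\rho'$ and $m_\vp'$, since $m_\vp$ has a zero in $[s,t]$. For the third, let $S(r)$ be the chord slope of $V$ between $s$ and $r$. Then $V_0(r)=\{z(r)-z(s)\}\{S(r)-S(t)\}$ and
\[
S'(r)=\frac{z'(r)}{\{z(r)-z(s)\}^2}\int_s^r\{m_\rho(r)-m_\rho(q)\}\,dz(q)\asymp\frac r{r+s}.
\]
The last ratio is at least $1/3$ on the upper half of the interval between $r$ and $t$. Hence $|S(r)-S(t)|\asymp|r-t|$, as required.

If $s\le t/4$, then $ct^3\le|V_0(t/2)|\le|V_0(r_0)|\le Ct^2(t-r_0)$. So there is a constant $\kappa\in(0,1/4]$ such that $r_0\le(1-3\kappa)t$ whenever $s\le t/4$. Call two points \emph{near} if they are within $\kappa t/4$ of each other. The left side of \eqref{e:star} is at most $Ct^2(d-d')\le Ct^3$. If one of $x,y,x',y'$ is near neither $s$ nor $t$, then $\Omega\ge ct^3$ by \eqref{e:shape}, and we are done. Otherwise there are three cases.
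\begin{itemize}
\item $s\ge\kappa t$. Both lags exceed $\kappa t$, so $x,x'$ are near $s$ and $y,y'$ are near $t$. Moreover $t-x$ and $y-s$ are at least $3\kappa t/4$. By \eqref{e:shape}, $|V_0(x)|\ge ct^2|x-s|$ and $|V_0(y)|\ge ct^2|y-t|$, and likewise for $x',y'$. Hence $t^2(d-d')\le C\Omega$.
\item $s<\kappa t$, with $x'$ near $s$ and $y'$ near $t$. Then $d'\ge(1-2\kappa)t\ge r_0+\kappa t$, so $V_0'\ge ct^2$ on $[d',d]$. Hence $t^2(d-d')\le C|V_0(d)-V_0(d')|$.
\item $s<\kappa t$, with $x'$ and $y'$ near the same point. If that point is $s$, then $\Omega\ge ct(y'^2-x'^2)$; if it is $t$, then $\Omega\ge ct^2d'$. In both cases $\Omega\ge ctd'^2$. Since $|V_0(d')|\le Ctd'^2$, \eqref{e:easy} holds.
\end{itemize}
This proves \eqref{e:star}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:int}]
The blocks $Q_i(v_0)$ have bounded size and are comparable to the identity. So a matrix $B$ represented by $(V,\Gamma)$ satisfies
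\begin{equation}\label{e:norm}
\|B\|^2\asymp\sum_i\Big\{\sum_jV(t_{ij})^2+\sum_{j<k}\Gamma(d_{ijk})^2\Big\}.
\end{equation}
Let $\mu$ be the minimum of the right side over $(V,\Gamma)=(c_1+F_\rho,c_2+F_\rho)$, with $c_1,c_2\in\R$, $\rho(x)=k_0+k_1x$ and $|k|=1$. The minimum is attained, since the right side is a nonnegative quadratic form in $(c_1,c_2,k)$. As $F_\rho(t)=k_0t^2+k_1t^3/3$, we have $\mu\ge\Lambda_N/9$.

Apply Lemma \ref{l:comp} to a minimizer to obtain $\nu,s_0,d_0$. Let $\mathsf Q(c_1,c_2,\vp)$ be the matrix represented by
\[
\big(c_1+F_\vp-F_\vp(s_0),\ c_2+F_\vp-F_\vp(d_0)\big).
\]
The lemma, \eqref{e:norm} and the bound on the $n_i$ give
\begin{equation}\label{e:up}
\|\mathsf Q(0,0,\vp)\|\le C\sqrt\mu\,\|\vp\|_{\mathcal C^1}\qquad\text{if }\nu(\vp)=0.
\end{equation}
In the other direction, for every $\rho$ of the form \eqref{e:form} with bounded $a,\eta$,
\begin{equation}\label{e:down}
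\|\mathsf Q(c_1,c_2,\rho)\|\ge c\sqrt\mu\,|k|.
\end{equation}
To see this, normalize $|k|=1$ and apply the lemma to the pair representing $\mathsf Q(c_1,c_2,\rho)$, obtaining a measure $\nu'$. For $\vp(x)=x-\int y\,d\nu'(y)$, the left sides of \eqref{e:c1} and \eqref{e:c2} come from a competitor in the definition of $\mu$, multiplied by a factor of at least one.

\emph{The coordinates.} Define
\[
\psi(v)=\psi_N(v)=\big(\gamma+\sigma^2+F_{\rho_v}(s_0),\ 2\sigma^2+F_{\rho_v}(d_0),\ \nu(\rho_v),\ \al\big).
\]
One recovers $\al,\tau^2,\sigma^2,\gamma$ in this order. Since $\nu$ is a probability measure on $[0,T]$, both $\psi$ and its inverse have derivatives bounded on compact sets, uniformly in the design. With $f_\al(x)=e^{-\al x}/\int e^{-\al y}d\nu(y)$, we have
\[
Q(v)=\mathsf Q(\psi_1,\psi_2,\psi_3f_{\psi_4}),\qquad \nu(f_\al)=1.
\]

Put $\psi^0=\psi(v_0)$. For $h\in\R^4$ write $h'=(h_3,h_4)$, and consider
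\begin{gather*}
\rho_h^{(0)}(x)=h_3+h_4\Big(x-\int y\,d\nu(y)\Big),\qquad \rho_h^{(1)}=h_3f_{\al_0}+\psi_3^0h_4\,\p_\al f_{\al_0},\\
\rho_h^{(2)}=(\psi_3^0+h_3)f_{\al_0+h_4}-\psi_3^0f_{\al_0},
\end{gather*}
the last one for $\psi^0+h\in\psi(O)$. Each has $\nu$-mean $h_3$ and is of the form \eqref{e:form} with $|k|\asymp|h'|$. Applying \eqref{e:up} to $\rho_h^{(j)}-h_3$, and then \eqref{e:down}, we find
\begin{equation}\label{e:equiv}
\|\mathsf Q(h_1,h_2,\rho_h^{(j)})\|\asymp\mathcal N(h):=\|\mathsf Q(h_1,h_2,h_3)\|+\sqrt\mu\,|h'|,\qquad j=0,1,2.
\end{equation}
The case $j=0$ shows that $\min_{|h|=1}\mathcal N(h)^2\asymp\Lambda_N$. For $j=1$, the matrix in \eqref{e:equiv} is the derivative of $Q$ in the new coordinates in direction $h$. For $j=2$, it is $Q(v)-Q_0$ with $\psi(v)=\psi^0+h$.

\emph{Proof of (1).} Whiten the data, and let $u$ be $h$ multiplied by the square root of the information for $\psi$. By \eqref{e:equiv},
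\[
|u|\asymp\|Q(v)-Q_0\|,\qquad |h|\le C\Lambda_N^{-1/2}|u|,\qquad |h'|\le C\mu^{-1/2}|u|.
\]
We check Lemma \ref{l:gauss} with $\ve=\Lambda_N^{-1/2}$. Condition (a) holds by compactness, and the first relation gives (c). The second gives the bound on $\|A_k\|_{op}$ and the required inclusions.

The nonlinear part of the covariance is $\mathsf Q(0,0,\rho_h^{(2)}-\rho_h^{(1)})$. The function $\rho_h^{(2)}-\rho_h^{(1)}$ depends only on $h'$. For $j\le2$, its $j$th derivatives in $h'$ have $\nu$-mean zero and $\mathcal C^1$-norm at most $C|h'|^{2-j}$. By \eqref{e:up} and the third relation,
\[
\|\p_u^j(A-\bar A)\|_F\le C\sqrt\mu\,\mu^{-j/2}|h'|^{2-j}\le C\mu^{-1/2}|u|^{2-j}\le C\Lambda_N^{-1/2}\br u^2.
\]
Thus (b) holds, and Lemma \ref{l:gauss} proves (1). All constants are locally uniform in $v_0$.

\emph{Proof of (2).} Along a subsequence there are unit vectors $h_N$ with $\mathcal N(h_N)$ bounded. For small fixed $\kappa>0$, let $v_N=\psi_N^{-1}(\psi_N(v_0)+\kappa h_N)$. Then $|v_N-v_0|\asymp\kappa$. The Kullback-Leibler divergence between the laws at $v_N$ and $v_0$ is at most $C\|Q(v_N)-Q_0\|^2$, which is bounded by \eqref{e:equiv}. So no test separates $v_N$ from $v_0$ with both errors tending to zero. A uniformly consistent estimator would provide such a test.
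\end{proof}

\section{Discussion}

Frequent visits increase the information on $\tau^2$ and $\sigma^2$ without increasing the order of the curvature bound in Lemma \ref{l:cov}. This is why no bound on $n_i$ is needed in Theorem \ref{t:main}. What can invalidate the normal approximation is weak information in a curved direction. For a random intercept, Lemma \ref{l:comp} shows that this curvature can be removed by a change of coordinates. Once a random slope is added, Theorem \ref{t:slope} shows that in general it cannot.

The results have some limits. The threshold in Corollary \ref{c:local} is sharp over the class of designs, but it is not necessary for each individual design. The covariance parameter is maximized over a compact set. The necessary and sufficient condition of Theorem \ref{t:int} is proved for bounded $n_i$ and $T_i$. Gaussianity is used throughout, so the non-Gaussian setting of \cite{IM} is not covered.

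\end{document}
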